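# A square-root law for finding relevant categorical variables with forests of randomized trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely many totally randomized trees, grown on an infinite sample, give a positive importance exactly to the relevant variables. We determine what this guarantee costs in the worst case. We consider multiway splits and $p$ categorical inputs, at most $r$ of them relevant, with an arbitrary joint distribution. Every variable takes at most $c$ values. Suppose that an input achieves a weighted entropy decrease of at least $\gamma$ at some node, however deep, and that $L=\ln(c^2/\gamma)\le r$. We show that i) its importance is at least $e^{-O(\sqrt{rL})}$, ii) trees of depth $O(\sqrt{rL})$ reveal it, where the previous general bound was $r$, and iii) $(ep/r)^{O(\sqrt{rL})}$ trees and samples rank it above all irrelevant inputs. For binary variables, $\gamma\le1/8$ and $L\le r/2000$, we prove matching bounds on the importance, the depth and the cost of detection. The last bound holds for every number $K$ of candidate splits, and for every adaptive procedure that sees only approximate impurity decreases. Finally, we show that growing each tree on the variables on which a few random observations agree achieves the cost $\exp(O(p^{1/3}\ln^2p))$ whenever $L=O(\ln p)$.

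## 1 Motivation

Tree ensembles are often used to list every input that carries information about an output, alone or together with other inputs. This is the *all-relevant* problem. Nilsson et al. (2007) argued that it requires, in general, an exhaustive search over conditioning sets.

Louppe et al. (2013) showed that the Mean Decrease Impurity (MDI) importances of totally randomized trees solve this problem. Their ensemble, however, performs the exhaustive search implicitly. It is infinite, and its trees are as deep as the number of relevant variables. For finite samples and finite forests, they suggested guiding the splits by the impurity decrease, as in Random Forests (Breiman, 2001), and accepting the resulting bias. Three questions remain. How deep must the trees be? How many trees and samples are needed? Does guidance reduce these numbers?

We answer these questions in the worst case, with no independence, faithfulness or positivity assumption. The starting point is that dependence cannot be confined to one deep node of substantial probability. It always leaves a trace in nodes defined by about the square root of the number of tests.

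Section 2 fixes the setting and reviews earlier work. Section 3 bounds importances and depths, and section 4 treats finite forests and samples. Section 5 shows that guidance by impurity cannot improve the worst case, whereas guidance by the inputs can. Section 6 works out an example and section 7 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Importance and relevance

Let $V=\{X_1,\dots,X_p\}$, with $p\ge2$, be the inputs and let $Y$ be the output. Each variable takes at most $c\ge2$ values. Entropies are in nats, and $V^{-m}=V\setminus\{X_m\}$.

A *node* is an event $t=\{B=b\}$ with $B\subseteq V$. Splitting it on $X_m\notin B$ creates one child per value of $X_m$. The weighted impurity decrease, or *gain*, of this split is

$$G_m(t)=P(t)\,I(X_m;Y\mid t),$$

with $G_m(t)=0$ if $P(t)=0$. The MDI importance of $X_m$ is the sum of the gains of the nodes split on $X_m$, averaged over the trees.

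A totally randomized tree splits each node on an unused variable drawn uniformly at random. A given node on $k$ variables occurs, and is split on $X_m$, with probability $1/(\binom pk(p-k))$. Louppe et al. (2013) deduce that, for infinitely many fully developed trees,

$$Imp(X_m)=\sum_{k=0}^{p-1}\frac1{\binom pk(p-k)}\sum_{B\subseteq V^{-m},\,|B|=k}I(X_m;Y\mid B).\tag{1}$$

A variable is *relevant* if one of these information terms is positive (Kohavi and John, 1997). We use two further results of Louppe et al. (2013). First, deleting the irrelevant variables leaves Equation 1 unchanged. Second, pruning the trees at depth $q$, or growing them on random subspaces of $q$ variables, keeps exactly the terms with $k<q$.

### 2.2 Strength of a variable

Relevance can be arbitrarily faint, so a finite guarantee needs a measure of effect size. We define the *strength* of $X_m$ as $\max_tG_m(t)$, where $t$ ranges over nodes of all depths.

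A variable is relevant if and only if its strength is positive. Moreover, if any tree with $n$ internal nodes gives $X_m$ a population importance of $\varepsilon$, then $X_m$ has strength at least $\varepsilon/n$. Our guarantees therefore cover every variable that a tree of moderate size could credit, even a tree designed with full knowledge of the distribution.

Throughout, at most $r\le p$ inputs are relevant, $0<\gamma\le1$, and

$$L=\ln(c^2/\gamma),\qquad d=\sqrt{rL}.$$

We assume $L\le r$, except in Proposition 3 and Theorem 6. Most of our hard examples are stated under the condition

$$c=2,\qquad \gamma\le1/8,\qquad L\le r/2000.\tag{H}$$

Numerical constants are not optimized.

### 2.3 Earlier work

The closest work is that of Sutera et al. (2018). They define the degree of a variable as the size of the smallest set that reveals its relevance, and note that it is at most $r-1$. They also count the trees needed in specific scenarios, where random subspaces can require about $(p/q)^r$ trees. Li et al. (2019) and Scornet (2023) study the bias and the limit of MDI under structural assumptions.

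Our tools come from other areas. Square-root thresholds are known from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). Lemma 9 is a version of an inequality of Borwein et al. (1999), and related inequalities underlie population recovery (Moitra and Saks, 2013). Hahn polynomials were applied to multiplicities of zeros by Krasikov (2004). Our hard examples adapt the dual polynomial of Špalek (2008). Hiding such an example among random coordinates is standard for statistical query bounds (Gollakota et al., 2020).

The exponent $1/3$ of section 5.2 is known for learning DNF formulas (Klivans and Servedio, 2004) and for agnostically learning conjunctions (Diakonikolas et al., 2025). We borrow from the latter the idea of discarding variables with guessed examples before using Chebyshev polynomials. Intersecting random observations is also the basis of the method of Shah and Meinshausen (2014). What is new in section 5.2 is that this exponent is attained for relevance, by the ordinary importances of trees grown without looking at $Y$.

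## 3 Importances of variables of given strength

Equation 1 immediately gives $Imp(X_m)\ge\gamma2^{-r}/r$ for a variable of strength at least $\gamma$. The true worst case has a much smaller exponent.

**Theorem 1.** *(i) Every variable of strength at least $\gamma$ satisfies*

$$Imp(X_m)\ge e^{-180\sqrt{rL}}.$$

*(ii) Under (H), there is a distribution in which a variable of strength at least $\gamma$ satisfies $Imp(X_m)\le e^{-\sqrt{rL}/300}$.*

*Proof.* See Appendices C and D. □

Part (i) holds because the variable must be informative in many shallow nodes. The next result locates the depth at which it first becomes visible.

**Theorem 2.** *Consider infinitely many totally randomized trees, pruned at depth $q$ or grown on random subspaces of size $q$.*

*(i) Every variable of strength at least $\gamma$ has positive importance as soon as*

$$q\ge2+\min\Big\{45\sqrt{rL},\ \sqrt{r(4L+\ln r)}\Big\}.$$

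*(ii) Under (H), such a variable can have zero importance for all $q\le\sqrt{rL}/200$.*

*(iii) Let $c=2$ and $r\to\infty$, with $\ln r=o(L)$ and $L=o(r)$. The smallest $q$ that reveals every variable of strength at least $\gamma$, in every distribution, is*

$$(2+o(1))\sqrt{r\ln(1/\gamma)}.$$

*Proof.* See Appendices D and E. □

Variables of degree $r-1$ do exist, as the parity of independent bits shows. Theorem 2 says that a variable whose degree is proportional to $r$ has an exponentially small gain at every node of every tree.

## 4 Finite forests and finite samples

A finite forest must reach an informative node, and the gain at that node must be large enough to be measured. We combine the two requirements. For $M\ge1$, a random tree *detects $X_m$ at cost $M$* if, with probability at least $1/M$, it contains a node $t$ that is split on $X_m$ and has $G_m(t)\ge1/M$.

**Proposition 3.** *Fix a law of random trees, $M\ge1$ and $\alpha\in(0,1)$. Draw $N_T=\lceil M\ln(2p/\alpha)\rceil$ independent trees. Given $N$ independent observations, keep only the splits of nodes that contain at least a fraction $\theta=(c^2M)^{-2}$ of them. If $N$ exceeds a fixed polynomial in $c$, $p$, $M$ and $\ln(1/\alpha)$, then with probability at least $1-\alpha$ the empirical MDI importances satisfy*

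$$\widehat{Imp}(X_i)\le\frac{\theta^2}{4N_T}<\frac{\theta^2}{2N_T}\le\widehat{Imp}(X_m)$$

*for all irrelevant $X_i$ and all $X_m$ detected at cost $M$.*

*Proof.* See Appendix F. □

**Theorem 4.** *A totally randomized tree detects every variable of strength at least $\gamma$ at cost*

$$M=(ep/r)^{136\sqrt{rL}},$$

*using only nodes of depth at most $45\sqrt{rL}$.*

*Proof.* See Appendix C. □

We have $c\le e^d$ and $p\le(ep/r)^d$. For fixed $\alpha$, the number of trees, the sample size and the running time are therefore all $(ep/r)^{O(d)}$. Thresholding the usual importances then selects every variable of strength at least $\gamma$ and no irrelevant one.

Sparsity is not required. With $r=p$ and $c/\gamma$ polynomial in $p$, the cost is $e^{O(\sqrt{p\ln p})}$, although each variable has $2^{p-1}$ conditioning sets.

## 5 Random Forest variants

### 5.1 Guidance by impurity

Following Louppe et al. (2013), a *$K$-tree* draws $K$ unused variables at each node, or all of them if fewer remain, and splits on the one of largest population gain. We break ties uniformly at random and develop the tree fully.

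We also consider a more general model. An *impurity-guided procedure with budget $M$* asks adaptively for at most $M$ gains $G_j(t)$, at nodes and variables of its choice. Each answer is accurate to within $1/M$, and the procedure sees nothing else. This allows lookahead, and it allows later trees to reuse variables found by earlier ones.

**Theorem 5.** *Assume (H), and let $1\le M\le(ep/r)^{\sqrt{rL}/600}$.*

*(i) There is a distribution in which $X_1$ has strength at least $\gamma$ but is not detected at cost $M$ by $K$-trees, for any $1\le K\le p$.*

*(ii) No impurity-guided procedure with budget $M$ can select $X_1$ with probability at least $2/3$ whenever its strength is at least $\gamma$, and with probability at most $1/3$ whenever it is irrelevant.*

*Proof.* See Appendix G. □

For binary variables, the pruned trees of Theorem 4 have $e^{O(d)}$ nodes, so they solve the task in (ii) with budget $(ep/r)^{O(d)}$. Under (H), the optimal budget is thus

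$$(ep/r)^{\Theta(\sqrt{rL})},$$

and totally randomized trees attain it. Guidance by impurity can help greatly on particular distributions. In the worst case, it improves the exponent by at most a constant factor.

### 5.2 Guidance by the inputs

Theorem 5 does not restrict methods that use the geometry of the inputs. We define an *anchored tree* as follows.

1. Draw $\ell=1+\lceil p^{1/3}\rceil$ independent observations of the inputs, called anchors.
2. Keep the variables on which all anchors agree, together with one variable drawn uniformly from $V$.
3. Grow a fully developed totally randomized tree on the kept variables.

This is the random subspace method of Ho (1998) with a different law for the subspace. It uses neither $Y$ nor $\gamma$.

**Theorem 6.** *There is an absolute constant $C$ such that, for every distribution, an anchored tree detects every variable of strength at least $\gamma$ at cost*

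$$M=\exp\big(C\,(p^{1/3}+L)\,L\ln p\big).$$

*Proof.* See Appendix H. □

Proposition 3 applies to these trees, with the anchors taken from disjoint batches of the learning sample. For binary variables with $r=p$ and $\gamma=1/8$, every $K$-tree has worst-case cost $e^{\Omega(\sqrt p)}$, while anchored trees have cost $e^{O(p^{1/3}\ln p)}$. Anchored trees also mask no relevant variable, since Theorem 6 holds for every positive $\gamma$.

The selection task contains a well-studied problem. Let $X_1$ be an independent fair bit and let $Y=X_1\oplus f(X_2,\dots,X_p)$, where $f$ is a DNF formula with $n$ terms. If $P(f=1)\ge1/4$, one of the terms is a node of gain at least $\ln2/(4n)$. Otherwise the root has gain at least $1/8$. If $f$ is replaced by an independent fair coin, $X_1$ is irrelevant. Selection therefore distinguishes DNF labels from random labels. Anchored trees do so with the exponent of Klivans and Servedio (2004).

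## 6 Illustration on a parity problem

Let $Y=X\oplus Z_1\oplus\dots\oplus Z_{n^2}$, where $X$ is a fair bit independent of $Z$. If the $Z_j$ are independent fair bits, $X$ is revealed only at depth $n^2+1$, and its strength is $2^{-n^2}$ bits.

Now make the $Z_j$ dependent. Toss $2n$ fair coins and let $i$ be the number of heads minus $n$. Let $Z$ be a uniformly random string with exactly $i^2$ ones. The node $\{Z=0\}$ has probability $\binom{2n}n4^{-n}$, and $Y=X$ in that node. The variable $X$ is now strong.

For every polynomial $Q$ of degree less than $n$,

$$\sum_{i=-n}^n(-1)^i\binom{2n}{n+i}Q(i^2)=0,$$

because the sum is a finite difference of order $2n$. The sum is nonzero if $Q$ has degree exactly $n$. Given $i$, the probability of a pattern on $k$ coordinates of $Z$ is a polynomial of degree $k$ in $i^2$. Hence $X$ has zero gain given fewer than $n$ of the $Z_j$, and positive gain given $n$ of them.

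Finally, add $n^2$ copies of $Y$ to the inputs. A branch credits $X$ only if it meets $n$ of the $Z_j$ before any copy, which has probability at most $2^{-n}$. Table 1 gives the resulting values.

| $n$ | Depth needed, independent $Z$ | Depth needed, dependent $Z$ | Strength, at least | $Imp(X)$ with copies, at most |
|---|---|---|---|---|
| 10 | 101 | 11 | 0.176 | $2^{-10}$ |
| 30 | 901 | 31 | 0.102 | $2^{-30}$ |
| 100 | 10001 | 101 | 0.056 | $2^{-100}$ |

**Table 1:** The parity problem. The last two columns are in bits and refer to dependent $Z$.

## 7 Conclusions

We have given a finite version of the relevance guarantee for totally randomized trees. In the worst case, the quantity $\sqrt{rL}$ governs the importance, the depth and the cost of detection. Guidance by impurity does not change this order. Anchoring does change it when many variables may be relevant.

These results have limits. The bounds are worst-case and their constants are large, so they describe scaling and do not prescribe practical forest sizes. The lower bounds do not cover algorithms with unrestricted access to the sample, and we do not claim that the exponent $1/3$ is optimal. Our selection guarantees concern categorical variables and multiway splits. It would also be useful to know whether anchoring can be adapted so that its exponent depends on $p$ only through $\ln p$.

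---

# Supplementary materials

## A Gains and pairs of observations

Fix $X_m$. For a value $u$ of $X_m$ and a value $v$ of $Y$, let

$$D_{uv}(t)=P(t)P(t,X_m=u,Y=v)-P(t,X_m=u)P(t,Y=v),$$

and let $\delta(t)=\max_{u,v}|D_{uv}(t)|$. Note that $\delta(t)\le P(t)^2\le1$ and that $L\ge\ln4$.

**Lemma 7.** *For every node, $2\delta(t)^2\le G_m(t)\le c^2\sqrt{\delta(t)}$.*

*Proof.* Assume $P(t)>0$. Let $\pi_{uv}$, $\pi_u$ and $\pi_v$ be the joint and marginal probabilities given $t$. Let $\Delta=\max|\pi_{uv}-\pi_u\pi_v|$, so that $\delta(t)=P(t)^2\Delta$. Pinsker's inequality gives $G_m(t)\ge2P(t)\Delta^2\ge2\delta(t)^2$.

For the upper bound, use $\ln(1+x)\le\sqrt x$ and $\pi_{uv}\le\sqrt{\pi_u\pi_v}$. Each positive term of the mutual information satisfies

$$\pi_{uv}\ln\frac{\pi_{uv}}{\pi_u\pi_v}\le\pi_{uv}\sqrt{\frac{\Delta}{\pi_u\pi_v}}\le\sqrt\Delta.$$

There are at most $c^2$ terms. □

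**Lemma 8.** *Deleting the test on an irrelevant variable from a node does not decrease $G_m$.*

*Proof.* Let $t'=t\cap\{X_i=x\}$ with $X_i$ irrelevant. Then $P(Y\mid t')=P(Y\mid t)$ and $P(Y\mid t',X_m=u)=P(Y\mid t,X_m=u)$ whenever these laws are defined. Hence

$$G_m(t')=\sum_uP(t',X_m=u)\,\mathrm{KL}\big(P(Y\mid t,X_m=u)\,\|\,P(Y\mid t)\big)\le G_m(t).\qquad\square$$

Suppose that $X_m$ has strength at least $\gamma$. By the two lemmas, there are a node $t^*=\{B=b\}$ on $s=|B|\le r-1$ relevant variables and values $u,v$ such that $D=D_{uv}$ satisfies

$$|D(t^*)|\ge e^{-2L}.\tag{2}$$

For $S\subseteq B$, let $t_S$ be the node that keeps only the tests on $S$. Draw two independent observations $(X,Y)$ and $(X',Y')$, and set

$$h=\mathbf 1[X_m=u]\big(\mathbf 1[Y=v]-\mathbf 1[Y'=v]\big)\in[-1,1].$$

Let $T\subseteq B$ be the set of tests failed by at least one of the two observations. Expanding the product gives

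$$D(t_S)=E\big[h\,\mathbf 1[T\cap S=\emptyset]\big].\tag{3}$$

## B Shortening a node

**Lemma 9.** *Let $g$ be a polynomial with $|g|\le1$ on the unit circle. For $0<\tau\le1/2$ and every integer $n\ge1$,*

$$|g(0)|\le e^{-n\tau/2}+(8e)^n\max_{[1-\tau,1]}|g|.$$

*Proof.* Let $z_i=1-\tau/2-i\tau/(2n)$ for $1\le i\le n$, and let $F(z)=\prod_i(z-z_i)/(1-z_iz)$. We have $|F|=1$ on the unit circle. Integrating $g(z)/(zF(z))$ over it gives

$$\Big|\frac{g(0)}{F(0)}+\sum_i\frac{g(z_i)}{z_iF'(z_i)}\Big|\le1.$$

Here $|F(0)|=\prod_iz_i\le e^{-n\tau/2}$ and $|F(0)|/z_i\le1$. Since $1-z_iz_j\le2\tau$,

$$|F'(z_i)|\ge\prod_{j\ne i}\frac{|i-j|}{4n}=\frac{(i-1)!\,(n-i)!}{(4n)^{n-1}}.$$

Thus $\sum_i1/|F'(z_i)|\le(8n)^{n-1}/(n-1)!\le(8e)^n$. Multiplying the first inequality by $|F(0)|$ proves the claim. □

**Lemma 10.** *There is an integer $k\le\min\{s,45\sqrt{sL}\}$ such that a uniformly random $k$-subset $S$ of $B$ satisfies $E|D(t_S)|\ge e^{-44d}$.*

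*Proof.* If $s\le L$, take $k=s$ and use Equation 2 with $L\le d$.

Otherwise let $\Lambda=\sqrt{sL}$, so that $L<\Lambda\le d$. The polynomial $g(z)=E[hz^{|T|}]$ is bounded by 1 on the unit circle, and $g(0)=D(t^*)$. If $S$ contains each element of $B$ independently with probability $\sigma$, Equation 3 gives $E\,D(t_S)=g(1-\sigma)$.

Apply Lemma 9 with $\tau=\Lambda/(2s)$ and $n=\lceil12\Lambda\rceil\le13\Lambda$. Then $n\tau/2\ge3L$, so some $\sigma\le\tau$ satisfies

$$|E\,D(t_S)|\ge(e^{-2L}-e^{-3L})(8e)^{-13\Lambda}\ge e^{-43\Lambda}.$$

Also $Ee^{|S|}\le e^{(e-1)s\sigma}\le e^\Lambda$, and hence $P(|S|>45\Lambda)\le e^{-44\Lambda}$. Conditioning on $|S|$ yields some $k\le45\Lambda$ for which the mean of $|D(t_S)|$ is at least $e^{-43\Lambda}-e^{-44\Lambda}\ge e^{-44d}$. □

## C Proofs of Theorems 1(i) and 4

Take $k$ from Lemma 10. We first show that, for every integer $n\ge r$,

$$\frac{\binom sk}{\binom nk(n-k)}\ge(en/r)^{-91d}.\tag{4}$$

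We have $\ln n\le\sqrt r+\ln(n/r)\le d\ln(en/r)$, which settles the case $k=0$. For $k\ge1$, the left side is at least $n^{-1}(s/(en))^k$. Since $\sqrt s\,\ln(er/s)\le2\sqrt r$,

$$k\ln(en/s)\le45d\,\big(2+\ln(n/r)\big)\le90d\ln(en/r).$$

This proves Equation 4.

*Proof of Theorem 1(i).* Evaluate Equation 1 on the relevant variables only. Each conditioning set of size $k$ then has weight at least $1/(\binom rk(r-k))$. Keep the $k$-subsets $S$ of $B$. They satisfy

$$I(X_m;Y\mid S)\ge G_m(t_S)\ge2D(t_S)^2.$$

Lemma 10, Jensen's inequality and Equation 4 with $n=r$ give $Imp(X_m)\ge e^{-91d}e^{-88d}$. □

*Proof of Theorem 4.* Since $|D|\le1$, Lemma 10 shows that $|D(t_S)|\ge e^{-45d}$ for a fraction at least $e^{-44d}-e^{-45d}\ge e^{-45d}$ of the $k$-subsets $S$. These nodes have gain at least $e^{-90d}$.

The nodes $t_S$ have a common point, so a tree contains at most one of them at depth $k$. By Equation 4 with $n=p$, the tree splits one of the good ones on $X_m$ with probability at least $e^{-45d}(ep/r)^{-91d}\ge(ep/r)^{-136d}$. □

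## D A hard distribution, and proofs of Theorems 1(ii) and 2(ii)

**Lifting.** Suppose that a nonzero signed measure on $\{0,\dots,s\}$ integrates every polynomial of degree at most $k$ to zero. Spread its mass at $x$ evenly over the strings of $\{0,1\}^s$ with $x$ ones, and normalize the absolute masses to sum to 1. We call the result its *lift*. All marginals of the lift on at most $k$ coordinates vanish. Indeed, the probability that a uniform string with $x$ ones shows a given pattern on $j$ coordinates is a polynomial of degree $j$ in $x$.

**One block.** Fix $n\ge1$ and let $a_i=(-1)^i\binom{2n}{n+i}/\binom{2n}n$ for $|i|\le n$. For each $i$, add mass $a_i/(4i^2+1)$ at the point $4i^2+1$. Put mass $-\omega$ at 0, where $\omega=\sum_ia_i/(4i^2+1)$. A polynomial $Q$ of degree at most $n$ has integral

$$\sum_ia_i\,\frac{Q(4i^2+1)-Q(0)}{4i^2+1}=0,$$

since the quotient is a polynomial in $i$ of degree less than $2n$.

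The terms defining $\omega$ alternate in sign and decrease in magnitude with $|i|$, so $\omega\ge3/5$. The other absolute masses sum to at most $1+\pi^2/12<2$. The lift $\psi$ to $\{0,1\}^{4n^2+1}$ therefore has $|\psi(0)|\ge1/5$.

**The distribution.** Assume (H). Let $\lambda$ be the largest integer with $5^{-\lambda}\ln2\ge\gamma$. Then $1\le\lambda\le L\le5\lambda$. Set

$$n=\Big\lfloor\sqrt{\tfrac r{2000\lambda}}\Big\rfloor\ge1,\qquad s_0=\lambda(4n^2+1)\le\frac r{400},\qquad\kappa=\lambda n\ge\frac d{200}.$$

Let $\Psi=\psi^{\otimes\lambda}$, a signed measure on $\{0,1\}^{s_0}$. A set of at most $\kappa$ coordinates meets some block in at most $n$ coordinates, so the corresponding marginal of $\Psi$ vanishes.

Draw $Z$ from $|\Psi|$, let $X_1$ be an independent fair bit, and set

$$Y=X_1\oplus\mathbf 1[\Psi(Z)<0].$$

This distribution has two properties.

* **(a)** $X_1$ has gain at least $5^{-\lambda}\ln2\ge\gamma$ at the node $\{Z=0\}$.
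* **(b)** If $|S|\le\kappa$, the sign of $\Psi(Z)$ is uniform given $Z_S$. Hence $Y$ is independent of $(X_1,Z_S)$.

Here and below, the inputs are completed to a total of $p$ by independent fair bits, which are irrelevant.

*Proof of Theorem 2(ii).* By (b), all terms with $k\le\kappa$ vanish in Equation 1 for $X_1$. By (a), $X_1$ has strength at least $\gamma$. □

*Proof of Theorem 1(ii).* Include $s_0$ copies of $Y$ among the inputs. At most $2s_0+1\le r$ inputs are relevant. Equation 1 is the mean of $I(X_1;Y\mid B)$, where $B$ is the set of predecessors of $X_1$ in a uniformly random order.

This information vanishes unless $B$ contains more than $\kappa$ coordinates of $Z$ and no copy of $Y$. Among these $2s_0$ variables, the first $\kappa$ must then all belong to $Z$. Hence $Imp(X_1)\le2^{-\kappa}\le e^{-d/300}$. □

## E Proofs of Theorems 2(i) and 2(iii)

We use the Hahn polynomials

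$$H_k(x)={}_3F_2(-k,k+1,-x;\,1,1-s;\,1),\qquad0\le k<s.$$

They are orthogonal for the counting measure on $\{0,\dots,s-1\}$, with squared norm $s\rho_k/(2k+1)$, where $\rho_k=\prod_{i=1}^k(s+i)/(s-i)$ (Koekoek et al., 2010, section 9.5). The Chu–Vandermonde identity gives $H_k(-1)=\rho_k$. After a shift, the orthonormal polynomials $\varphi_k$ on $\{1,\dots,s\}$ therefore satisfy

$$\varphi_k(0)^2=\frac{(2k+1)\rho_k}s,\qquad\frac{k(k+1)}s\le\ln\rho_k\le\frac{k(k+1)}{s-k}.\tag{5}$$

*Proof of Theorem 2(i).* The first term of the minimum follows from Lemma 10.

For the second, suppose that $D(t_S)=0$ for all $|S|\le k$, which forces $k<s$. Summing Equation 3 over the sets of size $j\le k$ gives $E\big[h\binom{s-|T|}j\big]=0$. These polynomials in $|T|$ span all polynomials of degree at most $k$, so $E[h\varphi_k(|T|)]=0$.

Since $|\varphi_k|\le1$ on $\{1,\dots,s\}$, we obtain $|D(t^*)\varphi_k(0)|\le1$. Equations 2 and 5 then give $k^2\le s(4L+\ln s)$. For any larger $k$, some node on at most $k$ variables has positive gain, and depth $k+1$ reveals $X_m$. □

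*Proof of Theorem 2(iii).* The upper bound follows from (i).

For the lower bound, fix $\varepsilon\in(0,1)$. Let $s=\lfloor(r-1)/2\rfloor$ and $k=\lfloor(1-\varepsilon)d\rfloor=o(s)$. Put mass $-1$ at 0 and mass $\sum_{j\le k}\varphi_j(0)\varphi_j(x)$ at each $x\in\{1,\dots,s\}$. By orthonormality, this measure integrates every polynomial of degree at most $k$ to zero.

By Cauchy–Schwarz and Equation 5, the absolute masses outside 0 sum to at most $(k+1)\sqrt{\rho_k}$. Since $\ln r=o(L)$, the lift $\psi$ satisfies

$$|\psi(0)|\ge\frac1{(k+2)\sqrt{\rho_k}}\ge\exp\big(-(1+o(1))(1-\varepsilon)^2L\big).$$

Take inputs $X_1\in\{\pm1\}$ and $Z,Z'\in\{0,1\}^s$, and an output $Y\in\{\pm1\}$. Their law is an equal mixture of two components:

* $Z\sim|\psi|$, $Z'=0$, $X_1=\operatorname{sign}\psi(Z)$, and $Y$ is an independent fair sign;
* $Z'\sim|\psi|$, $Z=0$, $Y=\operatorname{sign}\psi(Z')$, and $X_1$ is an independent fair sign.

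At every node $t$ on $(Z,Z')$, we have $E[X_1Y\mathbf 1_t]=0$. Furthermore, $E[X_1\mathbf 1_t]=0$ unless $t$ tests more than $k$ coordinates of $Z$. Likewise, $E[Y\mathbf 1_t]=0$ unless $t$ tests more than $k$ coordinates of $Z'$. At nodes on at most $2k+1$ variables, $X_1$ and $Y$ are thus uncorrelated. Being binary, they are independent there.

The node $\{Z=Z'=0\}$ has probability $|\psi(0)|$. In it, the joint table of $(X_1,Y)$ has entries $1/2,1/4,1/4,0$, so the mutual information is a positive absolute constant. The gain exceeds $\gamma=4e^{-L}$ for large $r$. Hence the required depth exceeds $2k$, and $\varepsilon$ was arbitrary. □

## F Proof of Proposition 3

Set $\eta=\big(\theta^3/(8c^2N_T)\big)^2$ and take

$$N\ge\eta^{-2}\big((p+1)\ln(c+1)+\ln(4/\alpha)\big).$$

At most $(c+1)^{p+1}$ events are obtained by fixing the values of some of $X_1,\dots,X_p,Y$. By Hoeffding's inequality, all their frequencies are within $\eta$ of their probabilities, with probability at least $1-\alpha/2$. On this event, $|\hat\delta(t)-\delta(t)|\le4\eta$ for every node and variable. Lemma 7 also applies to the empirical distribution.

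If $X_i$ is irrelevant, then $\delta(t)=0$, so each of its empirical gains is at most $2c^2\sqrt\eta$. The nodes split on $X_i$ in one tree are disjoint, so at most $1/\theta$ of these splits are kept. Therefore

$$\widehat{Imp}(X_i)\le2c^2\sqrt\eta/\theta=\theta^2/(4N_T).$$

With probability at least $1-\alpha/2$, every variable $X_m$ detected at cost $M$ has a split of gain at least $1/M$ somewhere in the forest. At that node $\delta(t)\ge\theta$ by Lemma 7, so $\hat\delta(t)\ge\theta/2$. The node contains a fraction at least $\sqrt{\theta/2}\ge\theta$ of the sample, so its split and those of its ancestors are kept. Its empirical gain is at least $\theta^2/2$, which gives $\widehat{Imp}(X_m)\ge\theta^2/(2N_T)$. □

The first event is uniform over nodes, so the trees need not be independent of the sample. Since $N\ge\ell N_T$, anchors can be taken from disjoint batches of it.

## G Proof of Theorem 5

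Use the distribution of Appendix D, without copies of $Y$. Place the coordinates of $Z$ uniformly at random among $X_2,\dots,X_p$, and call the remaining fair bits *decoys*. Let $\rho=s_0/(p-1)\le r/(200p)$.

Suppose that $G_j(t)\ge1/M$ at a node on the variable set $B$. By (b), $B\cup\{X_j\}$ contains more than $\kappa$ coordinates of $Z$. Also $P(t)\ge1/M$, so $B$ contains at most $\log_2M$ decoys. In any listing of $(B\cup\{X_j\})\setminus\{X_1\}$, at least $\kappa$ of the first

$$w=\kappa+\lfloor\log_2M\rfloor+1$$

entries must therefore belong to $Z$. For a fixed listing, this has probability at most

$$\binom w\kappa\rho^\kappa\le2M(2\rho)^\kappa\le\frac{2(e/100)^\kappa}{M^2}<\frac1{10M^2},\tag{6}$$

where we used $M^3\le(ep/r)^\kappa$. The same bound holds for a fixed placement and a uniformly random listing of $X_2,\dots,X_p$.

*Proof of (i).* Fix a placement, and follow the branch of an independent observation. While the branch has tested fewer than $\kappa$ coordinates of $Z$, all gains are zero by (b). Its next variable is then uniform among the unused ones, whatever $K$ is.

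By Equation 6, the branch meets a split of gain at least $1/M$ with probability less than $1/(10M^2)$. If the tree contains such a split, the observation reaches it with probability at least $1/M$. The tree therefore contains one with probability less than $1/(10M)$. □

*Proof of (ii).* Answer a query by 0 if the gain is below $1/M$, and by the exact gain otherwise. When $Y$ is independent of all inputs, $X_1$ is irrelevant and every answer is 0.

Fix the random choices of the procedure, and consider the queries it makes when every answer is 0. By Equation 6 and a union bound, all these answers are also 0 under the hard distribution, except with probability less than $1/10$ over the placement. For some placement, the two probabilities of selecting $X_1$ therefore cannot be separated by $1/3$ in the required direction. □

## H Proof of Theorem 6

Take $t^*=\{B=b\}$ and $h$ from Appendix A, which does not use the assumption $L\le r$. Set

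$$\varepsilon=\frac{e^{-2L}}8,\qquad w=\lceil p^{2/3}+100L^2\rceil,\qquad k=\lceil10L\sqrt w\rceil,\qquad\tau=\frac k{2w}.$$

Then $|D(t^*)|\ge8\varepsilon$, $P(t^*)\ge\varepsilon$, $\ln(2/\varepsilon)\le4L$ and $1/(3p)\le\tau\le1/2$.

**Step 1: the anchors.** Let $a$ be the first anchor. Let $A_i$ be the set of variables of $V^{-m}$ on which the first $i$ anchors agree. Call an observation *far* at stage $i$ if it lies in $t^*$ and differs from $a$ on more than $w$ variables of $A_i$.

Require $a\in t^*$. At each later stage, require the next anchor to be far if far observations have probability at least $\varepsilon$, and to lie in $t^*$ otherwise. All requirements are met with probability at least $\varepsilon^\ell$.

A far anchor removes more than $p^{2/3}$ variables, so fewer than $p^{1/3}\le\ell-1$ stages require one. At some stage, far observations thus have probability less than $\varepsilon$. This remains true afterwards, since the sets $A_i$ decrease. Fix such anchors and write $A=A_\ell$. Then $B\subseteq A$.

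**Step 2: what random nodes control.** For $S\subseteq A$, let $t_S$ be the node on $S$ that contains $a$. Redefine $T$ as the set of variables of $A$ on which at least one of two independent observations differs from $a$. Equation 3 still holds. Writing $x=|T\cap B|$, Step 1 gives

$$P(x=0,\ |T|>2w)\le2\varepsilon.\tag{7}$$

Let $S$ contain each element of $A$ independently with probability $\tau$, and let $\Gamma=E|D(t_S)|$. For every $J\subseteq A$,

$$\big|E\big[h(1-\tau)^{|T|}\mathbf 1[T\cap J=\emptyset]\big]\big|=\big|E[D(t_S)\mid J\subseteq S]\big|\le\tau^{-|J|}\Gamma.$$

Let $\Phi$ be a polynomial of degree at most $n$ in the indicators $y_j=\mathbf 1[j\notin T]$, whose absolute coefficients sum to at most $W$. By linearity,

$$\big|E[h(1-\tau)^{|T|}\Phi]\big|\le W\tau^{-n}\Gamma.\tag{8}$$

**Step 3: approximating the deep node.** Let $R=24w$, and let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Define

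$$\Phi_1=\sum_{i=0}^{4k}\binom{|T|}i\Big(\frac\tau{1-\tau}\Big)^i,\qquad\Phi_2=\frac{\mathcal T_k\big(\frac{R+1-2x}{R-1}\big)}{\mathcal T_k\big(\frac{R+1}{R-1}\big)}.$$

We have $\binom{|T|}i=\sum_{|J|=i}\prod_{j\in J}(1-y_j)$, so the absolute coefficients of $\Phi_1$ sum to at most $(3p)^{4k}$. We also have $\Phi_2=\prod_{i=1}^k(1-x/x_i)$ with roots $x_i\in[1,R]$, so those of $\Phi_2$ sum to at most $(3p)^k$. The product $\Phi_1\Phi_2$ has degree at most $5k$.

Let $F=(1-\tau)^{|T|}\Phi_1$. This is the probability that a binomial variable with parameters $(|T|,\tau)$ is at most $4k$, so $0\le F\le1$. The denominator of $\Phi_2$ is at least $\frac12e^{2k/\sqrt R}\ge1/\varepsilon$. We compare $F\Phi_2$ with $\mathbf 1[x=0]$ in three cases.

* If $x=0$, then $\Phi_2=1$. If also $|T|\le2w$, Markov's inequality gives $1-F\le2^{-4k}(1+\tau)^{2w}\le(e/16)^k\le\varepsilon$.
* If $1\le x\le R$, then $|\Phi_2|\le\varepsilon$.
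* If $x=\xi R$ with $\xi>1$, the bound $|\mathcal T_k(z)|\le(2|z|)^k$ for $|z|\ge1$ gives $|\Phi_2|\le\varepsilon(6\xi)^k\le\varepsilon e^{2k\xi}$. Since $|T|\ge x$, Markov's inequality gives $F\le16^k(1-\tau/2)^x\le16^ke^{-6k\xi}\le e^{-3k\xi}$. Hence $|F\Phi_2|\le\varepsilon$.

With Equation 7, these cases give $E\big|F\Phi_2-\mathbf 1[x=0]\big|\le3\varepsilon$. Since $E[h\mathbf 1[x=0]]=D(t^*)$, we obtain $|E[hF\Phi_2]|\ge5\varepsilon$. Equation 8 now yields

$$\Gamma\ge\Gamma_0:=5\varepsilon(3p)^{-10k}.$$

**Step 4: the tree.** Conditioning on $|S|$, there is a size $n$ such that a uniform $n$-subset of $A$ has $E|D(t_S)|\ge\Gamma_0$. With probability at least $\Gamma_0/2$, such a subset has $|D(t_S)|\ge\Gamma_0/2$, and hence gain at least $\Gamma_0^2/2$.

The extra variable is $X_m$ with probability $1/p$. In that case, the branch containing $a$ lists $A\cup\{X_m\}$ in uniformly random order. With probability at least $1/p$, $X_m$ is in position $n+1$, and its predecessors then form a uniform $n$-subset of $A$.

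The tree therefore contains a split on $X_m$ of gain at least $\Gamma_0^2/2$ with probability at least $\varepsilon^\ell\Gamma_0/(2p^2)$. Both quantities are at least $\exp(-O(\ell L+k\ln p))$. Since $\ell=O(p^{1/3})$ and $k=O((p^{1/3}+L)L)$, the theorem follows. □
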